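# On Uniform Convergence of the dqds Algorithm for Singular Value Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dqds algorithm is known to converge when every shift is nonnegative and less than the square of the current smallest singular value. We show that, in exact arithmetic, the convergence is uniform over all such shifts and all $m\times m$ bidiagonal matrices with nonzero bidiagonal entries. The relative sizes of the off-diagonal entries, measured as angles, have sum $O(m^2)$ over all positions and all iterations. Hence only $O(m^2/\eta)$ iterates contain an angle larger than $\eta$. Both orders are optimal. With the Johnson shift and a relative splitting test of tolerance $\tau\le 1/(2m)$, all singular values are obtained in $O(m^2+m\log\log(1/\tau))$ iterations. This order is attained whenever $\tau\le\exp(-72m^7)$.

## 1 Introduction

The singular values of a real matrix are normally computed in two stages. Orthogonal transformations first produce an $m\times m$ upper bidiagonal matrix $B$, and an iteration then drives the off-diagonal entries of $B$ to zero. Demmel and Kahan [5] showed that the second stage can deliver high relative accuracy. The standard method for it is now the differential quotient difference with shift (dqds) algorithm of Fernando and Parlett [6].

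Call a shift *admissible* if it is nonnegative and less than the square of the current smallest singular value. Aishima, Matsuo, Murota and Sugihara proved that the dqds converges for all admissible shifts [1, Theorem 4.1], and that the asymptotic order is 1.5 for the shift given by the Johnson bound [1, Theorem 5.1]. Superquadratic [2] and cubic [3] convergence were later proved for other shifts; see the survey [4], and [14] for shifts based on traces. Li, Gu and Parlett [10] obtained a worst-case bound of $O(m\log(m/\tau))$ iterations at tolerance $\tau$, using a particular bisection-like strategy with an additional deflation rule.

The asymptotic theorems do not say when convergence sets in, and their constants depend on the gaps between singular values. The proof in [1] does bound the sum of the squared off-diagonal entries, but on the scale of $\|B\|^2$, which gives no relative control of small singular values. The bound of [10] covers neither general admissible shifts nor the Johnson shift.

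This paper gives matrix-independent counterparts of both theorems of [1], in exact arithmetic. We measure the $k$th off-diagonal entry of the $n$th iterate by an angle $\theta_k^{(n)}$, whose tangent is the quantity in the relative splitting test of [5]. The main result (Theorem 4.1) is that
$$\sum_{n=0}^\infty\sum_{k=1}^{m-1}\theta_k^{(n)}\le Cm^2$$
for every $B$ with nonzero bidiagonal entries and every admissible shift sequence, where $C$ is an absolute constant. The order $m^2$ is optimal (Theorem 6.1).

The second result (Theorem 5.1) concerns the Johnson shift, or any larger admissible shift, with splitting at a tolerance $\tau\le1/(2m)$. The whole computation then takes $O(m^2+m\log\log(1/\tau))$ iterations. Compared with [10], this is exponentially better in its dependence on $\tau$ and worse in its dependence on $m$. For the Johnson shift itself, we prove a matching lower bound when $\tau\le\exp(-72m^7)$ (Theorem 6.2).

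The link between these iterations and the Toda lattice, and their tendency to sort eigenvalues, are classical; see [13]. Our main tool is a weighted count of correctly sorted pairs. The use of such a pairwise functional is in the spirit of Glimm's interaction potential [7].

## 2 Notation

Let $m\ge2$, and let $B$ be upper bidiagonal with diagonal $a_1,\dots,a_m$ and superdiagonal $b_1,\dots,b_{m-1}$. As in [1], we impose

> **Assumption (A)** All $a_k$ and $b_k$ are nonzero.

After changes of sign we take them to be positive. The singular values then satisfy $\sigma_1>\dots>\sigma_m>0$, and $a_k\ge\sigma_m$ for all $k$. Put $q_k=a_k^2$, $e_k=b_k^2$ and $b_0=b_m=0$. The $k$th unit vector is $\iota_k$, norms are Euclidean or spectral, and constants in $O(\cdot)$ are absolute.

Define $\tilde d_k$ and $\theta_k\in[0,\pi/2)$ by
$$\tilde d_k=\|B^{-1}\iota_k\|^{-2},\qquad \tan^2\theta_k=e_k/\tilde d_k,\qquad \theta_0=\theta_m=0 .$$
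In $a_kB^{-1}\iota_k=\iota_k-b_{k-1}B^{-1}\iota_{k-1}$ the two terms on the right are orthogonal. Hence $B^{-1}\iota_k$ makes the angle $\theta_{k-1}$ with $\iota_k$, and
$$\tilde d_k=q_k\cos^2\theta_{k-1},\qquad \tan\theta_k\cos\theta_{k-1}=b_k/a_k. \tag{1}$$
In particular, all $\tan^2\theta_k$ can be computed in $O(m)$ operations. The following facts are standard (cf. [5]).

**Lemma 2.1** (Relative accuracy).

(i) *If $\tan\theta_k\le\tau$ and $B_0$ is $B$ with $b_k$ replaced by zero, then $\exp(-2\tau)BB^{\rm T}\le B_0B_0^{\rm T}\le\exp(2\tau)BB^{\rm T}$ as quadratic forms.*

(ii) *If $\tan\theta_k\le\eta<1$ for all $k$, then $(1-\eta)a_{[j]}\le\sigma_j\le(1+\eta)a_{[j]}$, where $a_{[j]}$ is the $j$th largest diagonal entry.*

*Proof.* (i) We have $B_0=B(I-N)$ with $N=b_kB^{-1}\iota_k\iota_{k+1}^{\rm T}$. Here $\|N\|\le\tau$ and $N^2=0$, so $I-N$ and its inverse $I+N$ have norm at most $1+\tau$.

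(ii) We have $B=\mathrm{diag}(a_k)(I+N')$ with $\|N'\|=\max_k b_k/a_k\le\eta$. □

## 3 The dqds algorithm

The iterates are $B^{(0)}=B,B^{(1)},\dots$ and the shifts are $s^{(n)}$. When only one iteration is involved, we omit $n$ and mark the new quantities by a hat.

**Algorithm 3.1** One dqds iteration with shift $s$

1. $d_1:=q_1-s$.
2. For $k=1,\dots,m-1$: $\ \hat q_k:=d_k+e_k$, $\ \hat e_k:=e_kq_{k+1}/\hat q_k$, $\ d_{k+1}:=d_kq_{k+1}/\hat q_k-s$.
3. $\hat q_m:=d_m$.

Under Assumption (A) and for admissible shifts, all computed quantities are positive [1, Lemma 3.2]. Moreover [1, Section 3], $\hat B^{\rm T}\hat B=BB^{\rm T}-sI$ and
$$\hat q_k=q_k+e_k-\hat e_{k-1}-s,\qquad \hat e_k\hat q_k=e_kq_{k+1},\qquad e_k<\hat q_k\le q_k+e_k. \tag{2}$$

We can therefore choose singular value decompositions $B^{(n)}=U_n\Sigma_nV_n^{\rm T}$, with decreasing diagonals, such that $V_{n+1}=U_n$. Put $\Lambda_n=\Sigma_n^2$, so that $\Lambda_{n+1}=\Lambda_n-s^{(n)}I$, and write $\Lambda=\mathrm{diag}(\lambda_i)$. Let
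$$v_k^{(n)}=V_n^{\rm T}\iota_k,\qquad F_k^{(n)}=\mathrm{span}(v_1^{(n)},\dots,v_k^{(n)}),$$
and let $\mathcal F^{(n)}$ be the flag $F_1^{(n)}\subset\dots\subset F_m^{(n)}$. From $U^{\rm T}B=\Sigma V^{\rm T}$ and $V^{\rm T}B^{\rm T}=\Sigma U^{\rm T}$ we get
$$\Sigma v_k=a_k\hat v_k+b_{k-1}\hat v_{k-1},\qquad \Sigma\hat v_k=a_kv_k+b_kv_{k+1}. \tag{3}$$
Thus $\hat F_k=\Sigma F_k$. We also need the unit vectors
$$u_k=\tilde d_k^{1/2}V^{\rm T}B^{-1}\iota_k=\tilde d_k^{1/2}\Sigma^{-1}\hat v_k\in F_k,\qquad u_k'=\cos\theta_k\,u_k+\sin\theta_k\,v_{k+1}.$$
By (3),
$$\langle u_k,\Lambda u_k\rangle=\tilde d_k,\qquad \|\Lambda u_k\|^2=\tilde d_k(q_k+e_k),\qquad \langle u_k,\Lambda v_{k+1}\rangle=\tilde d_k\tan\theta_k. \tag{4}$$

**Lemma 3.1** (Geometry of one iteration).

(i) *Let $k<m$ and $G=\Lambda F_{k-1}$. There are orthogonal decompositions*
$$F_k=G\oplus\mathbf Ru_k,\qquad \Lambda F_k=G\oplus\mathbf Ru_k',\qquad F_{k+1}=G\oplus\mathbf Ru_k\oplus\mathbf Rv_{k+1}.$$

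(ii) *For all $k$, $\|u_k-v_k\|\le\theta_{k-1}$ and $\|\hat v_k-v_k\|\le2\theta_{k-1}+\theta_k$.*

*Proof.* (i) The space $G$ is spanned by the $\Sigma\hat v_l$ with $l<k$. These vectors lie in $F_k$ by (3) and are orthogonal to $u_k$, which gives the first and third decompositions. The vector $\Sigma\hat v_k\in F_{k+1}$ has components $\tilde d_k^{1/2}$ and $b_k$ along $u_k$ and $v_{k+1}$, which gives the second.

(ii) The angle between $u=u_k$ and $v_k$ is $\theta_{k-1}$. Hölder's inequality gives $\langle u,\Lambda u\rangle^3\le\langle u,\Sigma u\rangle^2\|\Lambda u\|^2$. By (1) and (4),
$$\langle u,\hat v_k\rangle=\frac{\langle u,\Sigma u\rangle}{\|\Sigma u\|}\ge\frac{\langle u,\Lambda u\rangle}{\|\Lambda u\|}=\Big(\frac{\tilde d_k}{q_k+e_k}\Big)^{1/2}\ge\cos\theta_{k-1}\cos\theta_k .$$
So the angle between $u$ and $\hat v_k$ is at most $\theta_{k-1}+\theta_k$. □

## 4 Uniform convergence of the dqds

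This section proves the main theorem. Its hypotheses are those of [1, Theorem 4.1].

**Theorem 4.1** (Uniform convergence of the dqds algorithm). *There is an absolute constant $C$ such that, for every $B$ satisfying Assumption* (A) *and every admissible shift sequence,*
$$\sum_{n=0}^\infty\sum_{k=1}^{m-1}\theta_k^{(n)}\le Cm^2. \tag{5}$$
*Moreover,*
$$\sum_{n=0}^\infty\sum_{k=1}^{m-1}\sin^2\theta_k^{(n)}\le\frac32\,m(m-1). \tag{6}$$

Since $b_k=(\tilde d_k+e_k)^{1/2}\sin\theta_k\le\sigma_1\theta_k$, the off-diagonal entries themselves have sum at most $Cm^2\sigma_1$. Lemma 2.1(ii) and the inequality $\arctan\eta\ge\eta/2$ give the following consequence.

**Corollary 4.1** (Number of inaccurate iterates). *Under the same hypotheses, let $0<\eta<1$. All but at most $2Cm^2/\eta$ indices $n$ satisfy $\max_k\tan\theta_k^{(n)}\le\eta$. For these $n$ and all $j$,*
$$1-\eta\le\sigma_j\Big/\Big((a_{[j]}^{(n)})^2+\sum_{l<n}s^{(l)}\Big)^{1/2}\le1+\eta .$$

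We prove (6) first, and then use it to absorb second-order errors in the proof of (5).

A *kernel* is an antisymmetric $m\times m$ matrix $\kappa$ whose columns are nonincreasing and which has $0\le\kappa_{ij}\le1$ for $i<j$. We use two kernels:
$$J_{ij}=\mathrm{sign}(j-i),\qquad K_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}.$$
We write $K_n$ for the second kernel formed from $\Lambda_n$.

Given a flag $\mathcal F$, let $x_k=(x_{ki})_i$ be the entrywise square of the $k$th vector of an orthonormal basis adapted to it. Define
$$N_{ij}=\sum_{k<l}x_{ki}x_{lj}+\frac12\sum_kx_{ki}x_{kj},\qquad \Phi(\kappa,\mathcal F)=\sum_{i<j}\kappa_{ij}N_{ij}.$$
One may read $N_{ij}$ as the probability that the $i$th eigenvalue is located above the $j$th. The matrix $(x_{ki})$ is doubly stochastic, so $N_{ij}+N_{ji}=1$. Hence
$$0\le\Phi\le\binom m2,\qquad 2\Phi(\kappa,\mathcal F)=\sum_{i<j}\kappa_{ij}+\sum_{k<l}x_k^{\rm T}\kappa x_l. \tag{7}$$
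A shift does not decrease $K_{ij}$ for $i<j$, and therefore
$$\Phi(K_{n+1},\mathcal F)\ge\Phi(K_n,\mathcal F). \tag{8}$$

Let $E_i$ be the projector onto the first $i$ coordinates, and $P_F$ the orthogonal projector onto a subspace $F$.

**Lemma 4.1** (Monotonicity). *Let $D$ be diagonal with positive nonincreasing entries. Then $\mathrm{tr}(E_iP_{DF})\ge\mathrm{tr}(E_iP_F)$ for all $i$ and $F$, and $\Phi(\kappa,D\mathcal F)\ge\Phi(\kappa,\mathcal F)$ for every kernel and every flag.*

*Proof.* We have $\|E_iDx\|/\|Dx\|\ge\|E_ix\|/\|x\|$ for $x\ne0$. By the Courant–Fischer theorem, the ordered eigenvalues of the compression of $E_i$ to $DF$ are at least those of its compression to $F$. Summing them gives the first claim.

For two flags $\mathcal F,\mathcal F'$ put $h_k=\sum_{l\le k}(x_l'-x_l)$ and $\bar x_k=(x_k+x_k')/2$. Then $h_k$ is the diagonal of $P_{F_k'}-P_{F_k}$, and $h_m=0$. Expanding the quadratic expression in (7) and using antisymmetry, we obtain
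$$2\Phi(\kappa,\mathcal F')-2\Phi(\kappa,\mathcal F)=\sum_{k=1}^{m-1}h_k^{\rm T}\kappa(\bar x_k+\bar x_{k+1}). \tag{9}$$
For $\mathcal F'=D\mathcal F$, the entries of $h_k$ have nonnegative partial sums and total zero. The vector $\kappa z$ is nonincreasing whenever $z\ge0$. Summation by parts shows that each term of (9) is nonnegative. □

From now on, with squares taken entrywise, put
$$h_k=(u_k')^2-u_k^2,\qquad z_k=u_k^2+v_{k+1}^2 .$$
By Lemma 3.1, $h_k$ is the diagonal of $P_{\Lambda F_k}-P_{F_k}$. Its partial sums are thus nonnegative, and $h_k^{\rm T}\kappa z_k\ge0$.

**Lemma 4.2** (Increase over two iterations). *For every kernel $\kappa$, with $h_k,z_k$ formed from $B^{(n)}$,*
$$\Phi(\kappa,\mathcal F^{(n+2)})-\Phi(\kappa,\mathcal F^{(n)})\ge\frac12\sum_{k=1}^{m-1}h_k^{\rm T}\kappa z_k .$$

*Proof.* Replace $F_k$ by $\Lambda_nF_k$ for $k=1,\dots,m-1$ in turn. By Lemma 3.1(i), each intermediate family is a flag. Before and after the $k$th replacement, its $k$th and $(k+1)$st basis vectors span the plane of $u_k$ and $v_{k+1}$. By (9), that replacement increases $\Phi$ by $h_k^{\rm T}\kappa z_k/2$.

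Finally, $\mathcal F^{(n+2)}=D\Lambda_n\mathcal F^{(n)}$ with $D=\Sigma_{n+1}\Sigma_n^{-1}$. The entries $(1-s^{(n)}/\lambda_i)^{1/2}$ of $D$ are nonincreasing, so Lemma 4.1 applies. □

The next lemma bounds these increments from below. Put $\alpha_k=\max_i|\langle u_k,E_iv_{k+1}\rangle|$ and $x_+=\max(x,0)$.

**Lemma 4.3** (Size of the increments).
$$h_k^{\rm T}Kz_k\ge\tfrac43\sin^2\theta_k,\qquad h_k^{\rm T}Jz_k\ge2\sin\theta_k\,(2\alpha_k\cos\theta_k-\sin\theta_k)_+^2 .$$

*Proof.* Omit $k$, write $v$ for $v_{k+1}$, and let subscripts denote coordinates. Then
$$h_i=\sin\theta\,\big((v_i^2-u_i^2)\sin\theta+2u_iv_i\cos\theta\big). \tag{10}$$

Put $W=uv^{\rm T}-vu^{\rm T}$ and $R=P_G+u(u')^{\rm T}/\cos\theta$, with $G$ as in Lemma 3.1. The matrix $R$ is the identity on $F_k$ and vanishes on $(\Lambda F_k)^\perp$. It is therefore the projector onto $F_k$ that is orthogonal for the inner product $x^{\rm T}\Lambda y$, and $\Lambda R$ is symmetric. This symmetry reads $(R-R^{\rm T})_{ij}=-K_{ij}(R+R^{\rm T})_{ij}$. Since $R-R^{\rm T}=W\tan\theta$,
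$$(R+R^{\rm T})_{ij}=-\tan\theta\;W_{ij}/K_{ij}\qquad(i\ne j).$$
On the other hand, $WP_G=0$, $Wu=-v$ and $Wu'=u\sin\theta-v\cos\theta$. By (10), the $i$th diagonal entry of $W(R+R^{\rm T})$ is $-h_i/(\sin\theta\cos\theta)$. Comparing the two computations gives
$$h_i=\sin^2\theta\sum_{j\ne i}W_{ij}^2/K_{ij}.$$
Using $K_{il}-K_{jl}=K_{ij}(1-K_{il}K_{jl})$ and $\sum_{i<j}W_{ij}^2=1$, we find
$$h^{\rm T}Kz=\sin^2\theta\sum_lz_l\Big(1-\sum_{i<j}W_{ij}^2K_{il}K_{jl}\Big).$$

By the Cauchy–Binet formula, the inner sum is the determinant of the symmetric $2\times2$ matrix $[u\ v]^{\rm T}\mathrm{diag}(K_{1l},\dots,K_{ml})[u\ v]$. It is at most the square of half the trace. With the probability vector $p=z/2$, this gives
$$h^{\rm T}Kz\ge2\sin^2\theta\Big(1-\sum_{i,j,l}p_ip_jp_lK_{il}K_{jl}\Big).$$
For $i\le j\le l$, put $x=K_{ij}$ and $y=K_{jl}$, both in $[0,1)$. Then $K_{il}=(x+y)/(1+xy)$, and $x+y\le1+xy$ implies
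$$K_{ji}K_{li}+K_{ij}K_{lj}+K_{il}K_{jl}=\frac{(x+y)^2}{1+xy}-xy\le1 .$$
By symmetrization the triple sum is at most $1/3$. This proves the first inequality.

For the second, let $H_i=h_1+\dots+h_i\ge0$, so that $H_0=H_m=0$. By (10), $|h_i|\le z_i\sin\theta$ and $\max_iH_i\ge\sin\theta\,(2\alpha\cos\theta-\sin\theta)_+$. Summation by parts yields
$$h^{\rm T}Jz=\sum_iz_i(H_{i-1}+H_i)\ge\frac1{\sin\theta}\sum_i|H_i^2-H_{i-1}^2|\ge\frac{2\max_iH_i^2}{\sin\theta}.\qquad\square$$

*Proof of* (6). Lemmas 4.2 and 4.3 give
$$\Phi(K_n,\mathcal F^{(n+2)})-\Phi(K_n,\mathcal F^{(n)})\ge\frac23\sum_k\sin^2\theta_k^{(n)}. \tag{11}$$
By (8), the first $K_n$ may be replaced by $K_{n+2}$. The sums over even and odd $n$ then telescope, and each is at most $\binom m2$. □

For (5), the kernel $J$ handles the positions where $\alpha_k$ is not small. Two more lemmas are needed for the others. Fix $\varepsilon=10^{-3}$ and $\alpha_*=(\varepsilon/15000)^2$. Let $\mathcal E$ consist of all $E_i$ and $I-E_i$ with $0\le i\le m$. For a given $k<m$ and $E\in\mathcal E$, put
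$$\vartheta=\theta_{k-1}+\theta_k+\theta_{k+1},\qquad \omega=\frac{b_k}{a_k+a_{k+1}},$$
$$\beta(E)=\langle Ev_k,v_{k+1}\rangle,\qquad \rho(E)=\|Ev_k\|+\|(I-E)v_{k+1}\| .$$
A small $\rho(E)$ means that $v_k$ and $v_{k+1}$ are concentrated on opposite sides of a cut in the spectrum.

**Lemma 4.4** (Change in one iteration). *If $\vartheta\le1$, then for every $E\in\mathcal E$,*
$$\hat\rho(E)\le\rho(E)+4\vartheta,\qquad \hat\beta(E)\ge\beta(E)+\omega-2\vartheta\rho(E)-O(\vartheta^2).$$

*Proof.* Put $\xi_l=\hat v_l-v_l$. Lemma 3.1(ii) gives $\|\xi_k\|,\|\xi_{k+1}\|\le2\vartheta$, and the first claim follows.

Let $x=\langle\xi_k,v_{k+1}\rangle$ and $y=\langle\xi_{k+1},v_k\rangle$. Since $\hat v_k\perp\hat v_{k+1}$, we have $x+y=O(\vartheta^2)$. Substituting (3) into $\langle\Sigma\hat v_k,\hat v_{k+1}\rangle=\langle\hat v_k,\Sigma\hat v_{k+1}\rangle$ gives
$$a_ky+b_k\big(1-\|\xi_{k+1}\|^2/2\big)=a_{k+1}x+b_{k+1}\langle\xi_k,v_{k+2}\rangle ,$$
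where the last term is absent if $k=m-1$. By (1), $b_k=O(a_k\vartheta)$ and $b_{k+1}=O(a_{k+1}\vartheta)$. Hence $x=\omega+O(\vartheta^2)$. The second claim now follows from
$$\hat\beta(E)-\beta(E)=x-\langle\xi_k,(I-E)v_{k+1}\rangle+\langle Ev_k,\xi_{k+1}\rangle+\langle E\xi_k,\xi_{k+1}\rangle.\qquad\square$$

**Lemma 4.5** (Separation). *Suppose that $\vartheta\le\alpha_*$, $\vartheta\le12\theta_k$, $a_{k+1}\le4a_k$ and $\alpha_k<\alpha_*$. Then $\rho(E)\le\varepsilon$ for some $E\in\mathcal E$.*

*Proof.* Scale so that $q_k=1$. Write $u=u_k$, $v=v_{k+1}$, $\mu=\langle u,\Lambda u\rangle$ and $\nu=\langle v,\Lambda v\rangle$. From (1), (4) and the entries of $B^{\rm T}B$,
$$\|(\Lambda-\mu)u\|^2=\tilde d_k(1+e_k-\tilde d_k)\le\sin^2\theta_{k-1}+\tan^2\theta_k,$$
$$\|(\Lambda-\nu)v\|^2=e_k+q_{k+1}e_{k+1}\le\tan^2\theta_k+256\tan^2\theta_{k+1}.$$
Both norms are at most $17\vartheta\le\gamma:=204\,\theta_k$. Also $\langle u,\Lambda v\rangle\ge\theta_k/2$ by (4).

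Suppose that $|\mu-\nu|<8\gamma/\varepsilon$. Then $\|(\Lambda-\mu)u\|$ and $\|(\Lambda-\mu)v\|$ are at most $r=9\gamma/\varepsilon$. Let $E(x)$ project onto the coordinates with $\lambda_i>x$. Since $u\perp v$, we have $\langle u,E(x)v\rangle=-\langle u,(I-E(x))v\rangle$. The Cauchy–Schwarz and Chebyshev inequalities bound its modulus by $r^2/(x-\mu)^2$ on either side of $\mu$. Thus
$$\frac{\theta_k}2\le\int_0^\infty\langle u,E(x)v\rangle\,dx\le\int_{-\infty}^\infty\min\Big(\alpha_k,\frac{r^2}{(x-\mu)^2}\Big)dx=4r\sqrt{\alpha_k}.$$
This gives $\sqrt{\alpha_k}\ge\varepsilon/14688$, contrary to the hypothesis.

Hence $|\mu-\nu|\ge8\gamma/\varepsilon$. Let $E$ project onto the eigenvalues lying on the same side of $(\mu+\nu)/2$ as $\nu$. Chebyshev's inequality gives $\|Eu\|,\|(I-E)v\|\le\varepsilon/4$. Therefore $\rho(E)\le\varepsilon/2+\theta_{k-1}\le\varepsilon$. □

*Proof of* (5). Fix $N$, and let $S$ be the sum of $\theta_k^{(n)}$ over all pairs $(n,k)$ with $n\le N$. Over the same pairs, $\sum\vartheta\le3S$, and $\sum\vartheta^2=O(m^2)$ by (6). Assign each pair to the first of the following classes to which it belongs.

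*Class 1: $\vartheta>\alpha_*/2$.* Here $\theta_k\le2\vartheta^2/\alpha_*$, so the class contributes $O(m^2)$ to $S$.

*Class 2: $\vartheta>12\theta_k$.* The class contributes at most $S/4$.

*Class 3: $a_{k+1}>4a_k$.* Put $r=b_k/a_k=\tan\theta_k\cos\theta_{k-1}$. By (1) and (2),
$$\tan\hat\theta_k\ge\frac{\hat b_k}{\hat a_k}=\frac{b_ka_{k+1}}{\hat q_k}\ge\frac{4r}{1+r^2}.$$
Since $\vartheta\le\alpha_*/2$, this implies $\hat\theta_k\ge3\theta_k$. The class contributes at most $S/3+O(m)$.

*Class 4: $\alpha_k\ge\alpha_*$.* Since $\theta_k\le\alpha_*/2$, Lemma 4.3 gives $h_k^{\rm T}Jz_k\ge\alpha_*^2\theta_k$. By Lemma 4.2 and (7), the nonnegative numbers $h_k^{\rm T}Jz_k$ have sum at most $4\binom m2$ over all pairs. The class contributes $O(m^2)$.

*Class 5: the remaining pairs.* Let $\chi(x)=\max(-\varepsilon^2,\min(x,\varepsilon^2))$. For every pair, in any class, define
$$\varphi=\max\Big\{-2\varepsilon^2,\ \max_{E\in\mathcal E}\big[\chi(\beta(E))-\varepsilon\rho(E)\big]\Big\}\in[-2\varepsilon^2,\varepsilon^2].$$
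Suppose that $\vartheta\le1$ and that the inner maximum is at least $-2\varepsilon^2$. A maximizing $E$ then has $\rho(E)\le3\varepsilon$. Since $\chi$ is nondecreasing and 1-Lipschitz, Lemma 4.4 gives
$$\hat\varphi-\varphi\ge\chi(\beta(E)+\omega)-\chi(\beta(E))-10\varepsilon\vartheta-O(\vartheta^2). \tag{12}$$
If the inner maximum is smaller, then $\hat\varphi\ge\varphi$. If $\vartheta>1$, then $\hat\varphi-\varphi\ge-\vartheta^2$. Every pair therefore satisfies $\hat\varphi-\varphi\ge-10\varepsilon\vartheta-O(\vartheta^2)$.

For a pair in Class 5, Lemma 4.5 shows that (12) applies. Moreover, $|\beta(E)|\le\alpha_k+\theta_{k-1}\le\varepsilon^2/2$ and $\omega\le\varepsilon^2/2$. So the difference of the two values of $\chi$ in (12) equals $\omega$, and $\omega\ge b_k/(5a_k)\ge\theta_k/6$.

Now sum over all pairs. For each $k$ the differences $\hat\varphi-\varphi$ telescope, whence
$$\frac16\sum_{\text{Class 5}}\theta_k^{(n)}\le3\varepsilon^2m+30\varepsilon S+O(m^2).$$
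The five classes together give $S\le(1/4+1/3+0.18)S+O(m^2)$. Thus $S=O(m^2)$, uniformly in $N$. □

## 5 Iteration count of the dqds with the Johnson bound

We now count the iterations needed for all singular values.

**Lemma 5.1** (Johnson bound [9]; [1, Lemma 5.1]). *Under Assumption* (A),
$$\zeta(B):=\min_k\Big\{a_k-\frac{b_{k-1}+b_k}2\Big\}<\sigma_{\min}(B).$$

The Johnson shift is $(\zeta(B)_+)^2$. In this section we allow every shift with
$$(\zeta(B)_+)^2\le s<\sigma_{\min}(B)^2, \tag{13}$$
where $B$ is the current block. Fix $0<\tau\le1/(2m)$, where $m$ always denotes the order of the input.

**Algorithm 5.1** The dqds algorithm with splitting

Start with the single block $B$ and accumulated shift $t=0$. While there is a block of order at least two, treat it as follows.

1. If $\tan\theta_k\le\tau$ for some $k$, set one such $b_k$ to zero. The two resulting blocks inherit $t$.
2. Otherwise perform one dqds iteration on the block and add the shift to its $t$.

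Finally, output $\sqrt{q+t}$ for each block $(\sqrt q)$ of order one.

By Theorem 4.1, each block of order at least two is split after finitely many iterations. There are $m-1$ such blocks. If a block runs through $B^{(0)},\dots,B^{(N)}$, we call $B^{(1)},\dots,B^{(N-1)}$ its *inner* iterates. An iterate is *calm* if $\tan\theta_k\le1/10$ for all $k$.

The first task is to show that splitting does not destroy the bound behind (6).

**Lemma 5.2** (Iterates that are not calm). *In the whole run, at most $303m^2$ inner iterates are not calm.*

*Proof.* Let $T$ be positive definite of order $r$. Define $\Phi(T)$ using the kernel $K$ of its eigenvalues and the flag given by the rows of its eigenvector matrix. Write $K(x,y)=(x-y)/(x+y)$, and let $\mu_k$ be the spectral measure of $T$ at $\iota_k$. By (7),
$$2\Phi(T)=\sum_{i<j}K(\lambda_i,\lambda_j)+\sum_{k<l}\iint K\,d\mu_k\,d\mu_l, \tag{14}$$
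so the choice of eigenvectors is immaterial. Put
$$\Psi(T)=\binom r2-\Phi(T)=\sum_{i<j}(1-K_{ij}N_{ij}).$$
All terms are nonnegative. Choosing eigenvectors blockwise shows that $\Psi(T_1\oplus T_2)\ge\Psi(T_1)+\Psi(T_2)$.

Suppose that $\exp(-2\tau)T\le T'\le\exp(2\tau)T$. The function $K$ is $\frac12$-Lipschitz in $\log x$ and in $\log y$. Hence each term of the first sum in (14) changes by at most $2\tau$.

For fixed $y>0$, the matrix $K(T,y)=I-2y(T+yI)^{-1}$ is monotone in $T$. Its diagonal entry $\int K(x,y)\,d\mu_k(x)$ thus changes by at most $\tau$. Replacing the two measures in turn, and using antisymmetry, we see that each term of the second sum also changes by at most $2\tau$. Hence $|\Psi(T')-\Psi(T)|\le2\tau\binom r2$.

By Lemma 2.1(i), a split raises the sum of $\Psi(BB^{\rm T})$ over the current blocks by at most $2\tau\binom m2$. The total decrease of this sum due to iterations is therefore at most $(1+2\tau m)\binom m2\le m^2$.

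Within one block, $\psi_n=\Phi(B^{(n)}B^{(n)\rm T})=\Phi(K_n,\mathcal F^{(n+1)})$ is nondecreasing by Lemma 4.1 and (8). By (8) and (11), an inner iterate that is not calm has $\psi_{n+1}-\psi_{n-1}\ge2/303$. The block thus has at most $303(\psi_N-\psi_0)$ such iterates. Summing over the blocks proves the claim. □

The next two lemmas concern calm iterates.

**Lemma 5.3** (Terms of the Johnson bound). *If $B$ and $\hat B$ are calm and $q_k\ge2s$, then $\hat a_k-(\hat b_{k-1}+\hat b_k)/2\ge\frac34\hat a_k$.*

*Proof.* We show by induction on $k$ that $q_k\ge2s$ implies $\hat e_{k-1}\le q_k/25$ and $\hat q_k\ge q_k/4$. By (2), the second inequality follows from the first, and the first is trivial for $k=1$.

If $q_{k-1}\ge2s$, the induction hypothesis gives $\hat e_{k-1}=e_{k-1}q_k/\hat q_{k-1}\le q_k/25$. Otherwise $q_{k-1}<q_k$, and $\hat e_{k-1}\le\hat q_{k-1}/100\le1.01\,q_k/100$.

Thus $\hat b_{k-1}\le2\hat a_k/5$. Together with $\hat b_k\le\hat a_k/10$, this proves the lemma. □

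The *gaps* of a positive definite matrix are the numbers $g_j=\log(\lambda_j/\lambda_{j+1})$, and the gaps of $B$ are those of $BB^{\rm T}$. No gap decreases in an iteration. Put $L=2\log(1+5/\tau^2)$. The following lemma takes the place of the asymptotic order 1.5, and remains valid in the presence of clusters.

**Lemma 5.4** (Growth of a gap). *Let $B^{(0)},\dots,B^{(3)}$ be any four consecutive calm iterates of a block, none of which passes the splitting test, and let the shifts satisfy* (13). *Then for some $j$,*
$$g_j^{(0)}\le\frac L2,\qquad g_j^{(3)}\ge\frac1{3m},\qquad g_j^{(3)}\ge\frac{51}{50}\,g_j^{(0)}.$$

*Proof.* Let $\delta_n=\sigma_{\min}(B^{(n)})^2$. We first show that $\delta_2\le\delta_0/2$. This is clear if $s^{(0)}\ge\delta_0/2$. Otherwise Lemma 5.3 applies to every $k$ in the first iteration, and gives $s^{(1)}\ge9\delta_1/16$.

Scale so that $\delta_3=1$, and put $Z=\delta_0\ge2$. The squared singular values at time $n$ are $\delta_n+y_j$, where the $y_j$ are decreasing, independent of $n$, and end with zero. Thus
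$$g_j^{(0)}=\int_{y_{j+1}}^{y_j}\frac{dy}{Z+y},\qquad g_j^{(3)}=\int_{y_{j+1}}^{y_j}\frac{dy}{1+y}.$$
Let $y_*$ be the largest $y_j\le8Z$.

*Case 1: $y_*\ge1/2$.* The $g_j^{(3)}$ with $y_j\le y_*$ have sum $\log(1+y_*)>1/3$, so one of them is at least $1/(3m)$. On $[0,8Z]$ we have $(Z+y)/(1+y)\ge18/17$. Also $g_j^{(0)}\le\log9\le L/2$. This $j$ is as required.

*Case 2: $y_*<1/2$.* Let $Y$ be the smallest $y_j>8Z$, or $\infty$ if there is none. By Lemma 2.1(ii), at each time $n\le3$ every index is either *low*, with $q_k^{(n)}\le2\delta_n$, or *high*, with $q_k^{(n)}>Y/2>4Z$. The number of low indices always equals the number of $y_j\le y_*$. A low index stays low because $\hat q_k\le1.01q_k$. Hence the classification does not depend on $n$.

Call $b_k$ *mixed* if $k$ and $k+1$ have different types. By (2), if $k$ is low and $k+1$ is high, then
$$e_k^{(2)}=e_k^{(3)}q_k^{(3)}/q_{k+1}^{(2)}\le1/Y. \tag{15}$$
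If $k$ is high and $k+1$ is low, then
$$e_k^{(1)}\le q_{k+1}^{(0)}\le2Z,\qquad e_k^{(2)}=e_k^{(1)}q_{k+1}^{(1)}/q_k^{(2)}\le8Z^2/Y. \tag{16}$$
So all mixed entries of $B^{(2)}$ are at most $\gamma:=(8Z^2/Y)^{1/2}\le\sqrt Z$. Deleting them changes each singular value by at most $\gamma$.

Put $\sigma=\sqrt{\delta_2}$, and let $B'$ be a diagonal block of $B^{(2)}$ on a maximal run of low indices. Then $\|B'\|$ is within $\gamma$ of a singular value of $B^{(2)}$. Since $\|B'\|+\gamma\le1.1\sqrt{2Z}+\sqrt Z<\sqrt Y$, it follows that
$$\|B'\|\le\sqrt{\sigma^2+y_*}+\gamma\le\sigma+\gamma+\frac{y_*}{2\sigma}.$$
A $2\times2$ diagonal block of $B'$ has its singular values in $[\sigma,\|B'\|]$; the lower bound holds because its inverse is a submatrix of $(B^{(2)})^{-1}$. The difference of these singular values is $((a_k-a_{k+1})^2+b_k^2)^{1/2}\ge b_k$. Consequently every off-diagonal entry of $B^{(2)}$ adjacent to a low index is at most $\gamma+y_*/(2\sigma)$.

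At a high index, Lemma 5.3 shows that the term in $\zeta(B^{(2)})$ is at least $\frac34\sqrt{Y/2}>\sigma$. Therefore $\zeta(B^{(2)})\ge\sigma-\gamma-y_*/(2\sigma)$, and (13) gives
$$1=\delta_3\le2\sigma\big(\sigma-\zeta(B^{(2)})_+\big)\le2\sigma\gamma+y_* .$$
Since $y_*<1/2$ and $\sigma^2\le Z$, we conclude that $Y<128Z^3$. In particular, $Y$ is finite.

Take the gap between $y_*$ and $Y$. It satisfies $g_j^{(3)}>1$ and $g_j^{(0)}\le\log(129Z^2)\le10\log Z$, while
$$g_j^{(3)}-g_j^{(0)}=\log\frac{(1+Y)(Z+y_*)}{(1+y_*)(Z+Y)}\ge\log\frac{16Z}{27}\ge\frac15\log Z .$$
It remains to compare $g_j^{(0)}$ with $L$. A mixed entry exists, and by (15) or (16) it has $e_k/q_k\le4Z/Y$ at time 2 or at time 1. The splitting test fails at that time, so (1) gives $\tau^2<1.01\cdot4Z/Y$. Hence $g_j^{(0)}\le\log(1+Y/Z)\le L/2$. □

These lemmas yield the iteration bound.

**Theorem 5.1** (Iteration count of the dqds). *Let $B$ satisfy Assumption* (A), *let $0<\tau\le1/(2m)$, and let the shifts satisfy* (13). *Then Algorithm 5.1 performs*
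$$O\big(m^2+m\log\log(1/\tau)\big)$$
*dqds iterations in total. Its sorted outputs agree with $\sigma_1,\dots,\sigma_m$ up to factors between $\exp(-m\tau)$ and $\exp(m\tau)$.*

*Proof.* Iterations preserve the eigenvalues of $BB^{\rm T}+tI$, and the inequalities in Lemma 2.1(i) remain valid when $tI$ is added to both matrices. There are $m-1$ splits, which gives the accuracy claim.

Put $f(g)=\log(1/m+\min(g,L))$ and $\Gamma(T)=\sum_j(f(L)-f(g_j))$, where $g_j$ are the gaps of $T$. Then $0\le\Gamma\le m\log(1+mL)$, and iterations do not increase $\Gamma(BB^{\rm T})$. In the situation of Lemma 5.4, the number $g=\min(g_j^{(3)},L)$ satisfies $g\ge1/(3m)$ and $g_j^{(0)}\le50g/51$. So $\Gamma$ decreases by at least
$$\frac{g/51}{1/m+g}\ge\frac1{204}.$$

Next, $\Gamma(T_1)+\Gamma(T_2)\le\Gamma(T_1\oplus T_2)$. Indeed, match each gap of $T_1$ or $T_2$ with the gap of the merged spectrum immediately above its lower endpoint. This matching is injective, and the matched gap is no larger.

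By Lemma 2.1(i), deleting $b_k$ changes each gap of the merged spectrum by at most $4\tau$. As $f$ is $m$-Lipschitz, all splits together raise the sum of $\Gamma$ over the blocks by at most $4\tau m^3\le2m^2$.

Divide the inner iterates of each block into consecutive groups of four, leaving at most three over. At most $303m^2$ groups contain an iterate that is not calm, by Lemma 5.2. At most $204(m\log(1+mL)+2m^2)$ groups are entirely calm. The number of iterations is at most four times the number of groups, plus $4m$. This is of the stated order. □

## 6 Worst-case examples

This section shows, by exact constructions, that the orders above cannot be lowered. We use the classical Hankel determinant description of the qd scheme [8] in the following form.

**Lemma 6.1** (Angles for zero shifts). *Given distinct $\lambda_j>0$ and weights $w_j>0$, there is a $B$ satisfying Assumption* (A) *whose iterates with zero shifts obey*
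$$1+\tan^2\theta_k^{(n)}=\frac{D_k(n)D_k(n+2)}{D_k(n+1)^2},\qquad D_k(n)=\sum_{|I|=k}c_I(n),$$
*where*
$$c_I(n)=\prod_{i,j\in I,\ i<j}(\lambda_i-\lambda_j)^2\prod_{j\in I}w_j\lambda_j^n .$$

*Proof.* The Lanczos process [11] for $\Lambda$ with starting vector $(\sqrt{w_j})_j$ gives an unreduced positive definite tridiagonal matrix. Let $B$ be its Cholesky factor. Then $F_k^{(n)}$ is the column space of $M_n=(w_j^{1/2}\lambda_j^{n/2+l})_{j,\,0\le l<k}$.

The Cauchy–Binet formula gives $\det(M_n^{\rm T}M_n)=D_k(n)$ and $\det(M_n^{\rm T}M_{n+2})=D_k(n+1)$. The ratio $D_k(n+1)^2/(D_k(n)D_k(n+2))$ is thus independent of the bases chosen for $F_k^{(n)}$ and $\Lambda F_k^{(n)}$. In orthonormal bases adapted to Lemma 3.1(i), it equals $\cos^2\theta_k^{(n)}$. □

With $\lambda^I=\prod_{j\in I}\lambda_j$, the formula can be rewritten as
$$\tan^2\theta_k^{(n)}=D_k(n+1)^{-2}\sum_{\{I,I'\}}c_I(n)c_{I'}(n)(\lambda^I-\lambda^{I'})^2. \tag{17}$$

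**Theorem 6.1** (Sharpness of the uniform bounds). *Let all shifts be zero.*

(i) *The suprema over $B$ of the sums in* (5) *and* (6) *are at least $\frac\pi2m(m-1)$ and $m(m-1)$, respectively.*

(ii) *For $0<\eta\le1/10$, some $B$ has at least $\lfloor m^2/4\rfloor/(8\eta)$ iterates with $\max_k\tan\theta_k^{(n)}>\eta$.*

*Proof.* (i) Take $(a_1,b_1,a_2,\dots,a_m)=(R,R^2,\dots,R^{2m-1})$ and let $R\to\infty$. By (2) and induction on $n$, the $p$th entry of this list at time $n$ is $(1+o(1))R^{p+n}$ whenever $p+n\le2m-1$. Hence $\theta_k^{(n)}\to\pi/2$ whenever $2k+n\le2m-1$. There are $m(m-1)$ such pairs.

(ii) Choose distinct numbers $x_j$ with distinct pairwise sums, $\lfloor m/2\rfloor$ of them in $[7\eta,8\eta]$ and the rest in $[0,\eta]$. Put $\lambda_j=\exp(x_j)$ and $w_j=\exp(-Rx_j^2)$, and let $R\to\infty$. The lines $n\mapsto nx_j-Rx_j^2$ cross in pairs at the times $R(x_i+x_j)$, which are positive and increasingly far apart.

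Consider a crossing with $\gamma=x_i-x_j\in[6\eta,8\eta]$. Let $I_0$ index the lines above it, and put $k=|I_0|+1$. Within any bounded distance of the crossing, the terms for $I_0\cup\{i\}$ and $I_0\cup\{j\}$ make up a fraction $1-o(1)$ of $D_k(n)$. Their ratio is $\exp(\gamma(n-n_*))$, where $n_*-R(x_i+x_j)$ is independent of $R$.

For $|n-n_*|\le1/\gamma$, the shares $p$ and $1-p$ of these two terms in their sum satisfy $p(1-p)>1/6$. By (17), for large $R$,
$$\tan\theta_k^{(n)}\ge\frac{1-\exp(-\gamma)}{\sqrt6}-o(1)>\eta .$$
This interval contains at least $1/(8\eta)$ integers. There are $\lfloor m^2/4\rfloor$ such intervals, and they are disjoint for large $R$. □

For the Johnson shift we arrange the crossings so that one takes place in every iteration. The picture is that of colliding solitons in the box–ball system [12].

**Theorem 6.2** (Sharpness for the Johnson shift). *There is an absolute constant $c>0$ with the following property. For all $m\ge2$ and $0<\tau\le\exp(-72m^7)$, some $B$ satisfying Assumption* (A) *makes Algorithm 5.1 with the Johnson shift perform at least $c\,(m^2+m\log\log(1/\tau))$ iterations.*

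*Proof.* **The term $m^2$.** First let $m=2p$, and put $R=m^{24m^3}$. In Lemma 6.1 take the eigenvalues $1,\dots,p$ with weight 1, and the eigenvalues $hR$ with weights $R^{1/2-2ph}$ for $h=1,\dots,p$.

Let $0\le n\le2p^2+1$. If $I$ contains $h$ large and $l$ small eigenvalues, its squared Vandermonde factor is $R^{k(k-1)-l(l-1)}$ up to a factor $m^{\pm m^2}$. Also, $(\lambda^I)^n$ is $R^{hn}$ times a factor in $[1,m^{m^3}]$. There are at most $2^m$ sets $I$. Thus $D_k(n)=R^{f_k(n)}$ up to a factor $m^{\pm2m^3}$, where
$$f_k(n)=\max_{h+l=k,\ 0\le h,l\le p}\Big\{k(k-1)-l(l-1)+\sum_{i=1}^h\big(n+\tfrac12-2pi\big)\Big\}.$$
Passing from $(h-1,l)$ to $(h,l-1)$ changes the expression in braces by $n-\nu_{hl}$, where $\nu_{hl}=2ph-2(l-1)-\frac12$. These changes decrease as $h$ increases. Hence $f_k(n)$ is an affine function of $n$ plus
$$\sum_{h+l=k+1,\ 1\le h,l\le p}(n-\nu_{hl})_+ .$$

The numbers $\nu_{hl}+\frac12$ run through $2,4,\dots,2p^2$. For each $n<2p^2$, some $\nu_{hl}$ is therefore at distance $1/2$ from $n+1$. For $k=h+l-1$ this gives $f_k(n)-2f_k(n+1)+f_k(n+2)\ge1/2$, and so
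$$1+\tan^2\theta_k^{(n)}\ge R^{1/2}m^{-8m^3}>5^m .$$
If all $b_i<2a_i$ at time $n$, then (1) would give $1+\tan^2\theta_k^{(n)}\le5^k$. So some $b_i\ge2a_i$, and the Johnson shift of this iterate is zero.

No split occurs at these times. Indeed, $c_I(n)\ge R^{-m^3}$, $D_k(n+1)\le R^{2m^3}$, and the $\lambda^I$ are integers that are not all equal. By (17), $\tan\theta_k^{(n)}\ge R^{-3m^3}>\tau$ for every $k$.

By induction, Algorithm 5.1 follows the zero-shift iteration for $2p^2$ steps. For $m=2p+1$, append a row and column to the example of order $2p$, with $b_{m-1}$ so small that they split off at once. In either case we obtain $2\lfloor m/2\rfloor^2$ iterations.

**The term $m\log\log(1/\tau)$.** Put $X=\log\log(1/\tau)$. If $X<\max(m,16)$, the first example suffices. Otherwise let $B^{\rm T}B$ have diagonal entries $c_k=8^{m+1-k}$ and off-diagonal entries 1. We may suppose that the run has at most $mX$ iterations.

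As long as all splits occur at the last position, there is one unfinished block, say of order $r$. Put $\pi_k=q_k+e_{k-1}+t$ and $\kappa_k=q_ke_k$. Such a split leaves these numbers unchanged for the remaining indices, and an iteration gives
$$\hat\pi_k=\pi_k+e_k-e_{k-1},\qquad \hat\kappa_k=\kappa_kq_{k+1}/q_k .$$

We claim that $|\pi_k-c_k|\le1$ and $\kappa_k\le2^{-n}$ after $n$ iterations. These bounds imply $t<c_r+1$ and $q_k\le2c_k$. Induction on $k<r$ then gives
$$q_k\ge c_k-c_r-3\ge c_k/2\ge32,\qquad e_k\le2^{-n}/32 .$$
Hence $q_{k+1}/q_k\le1/2$, and the accumulated change of each $\pi_k$ is at most $1/16$. This proves the claim by induction on $n$.

For $k\le r-2$ we also have $q_{k+1}/q_k\ge1/32$, so $\kappa_k\ge32^{-n}$. Put $Q=2\cdot8^m$. Since $n\le mX$ and $X\ge\max(m,16)$,
$$\tan^2\theta_k\ge32^{-n}Q^{-2}\ge\exp(-10X^2)\ge\exp(-\exp(X/2))>\tau^2. \tag{18}$$
All splits therefore do occur at the last position.

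Let $\mu=\min(1,q_r,e_{r-1})$. When a block is created, $q_r\ge1$ and $e_{r-1}\ge32^{-n}/Q$. Thus $\mu/Q\ge\exp(-\exp(X/2))$, as in (18).

In one iteration, $\hat e_{r-1}\ge\mu^2/Q$. If $s=0$, then $\hat q_r\ge q_r/2$. If $s>0$, put $a=a_r$ and $b=b_{r-1}$. Then $b<2a$, $s\le(a-b/2)^2$ and $a^2b^2=\hat\kappa_{r-1}\le1$. Consequently
$$\hat q_r=a^2-s-\frac{a^2b^2}{\hat q_{r-1}}\ge\frac{ab}2-\frac{ab}{32}\ge\frac\mu4 .$$
In both cases $\hat\mu/Q\ge(\mu/Q)^2$.

A split requires $\mu/Q\le\tan^2\theta_{r-1}\le\tau^2=\exp(-2\exp X)$. Each of the $m-1$ blocks thus needs at least $X/2$ iterations. The worse of the two examples gives the theorem. □

## 7 Conclusion

We have shown that, in exact arithmetic and under Assumption (A), admissibility of the shifts alone bounds the sum of the off-diagonal angles of the dqds by $O(m^2)$, and that this order is optimal. For the Johnson shift with relative splitting, the iteration count is $O(m^2+m\log\log(1/\tau))$ for $\tau\le1/(2m)$, and this is the exact worst-case order for $\tau\le\exp(-72m^7)$.

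Our proof gives a very large constant in (5), whereas the constant in (6) is within a factor $3/2$ of the best possible. The best constant in (5), the exact order for the Johnson shift at moderate tolerances, and the effect of rounding errors are not determined here.
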